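# How many inverters does grid-forming frequency shaping need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grid-forming frequency shaping control removes the Nadir of the aggregate frequency by cancelling turbine dynamics with inverters that carry one first-order lag each. Exact cancellation takes one inverter per distinct turbine time constant. We ask how many such inverters are needed to obtain the same steady state and Rate of Change of Frequency (RoCoF), with no Nadir and no extra energy. We work with the linear coherent dynamics and first-order turbines, with total inertia $a$ and steady-state gain $1/b$. We prove that $O(1+\sqrt{b\tau_{\max}/a})$ inverters suffice for any number of turbines with time constants at most $\tau_{\max}$. When the time constants fill a fixed interval densely enough and $a\to0$, we show that this order is necessary and find the sharp constant. In that regime we also find the effect of a vanishing energy margin, and show that exact cancellation minimizes energy within this controller class up to an exponentially small amount.

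## I. Introduction

Turbines react slowly to a power imbalance, so the frequency of a low-inertia system overshoots its new steady state. Jiang, Bernstein, Vorobev, and Mallada [1] remove this Nadir by giving each grid-forming inverter a first-order lag whose sign is opposite to that of a turbine. They offer two tunings. One copies every turbine into its own inverter, which makes the coherent dynamics exactly first-order. The other cancels a first-order reduced model of all turbines. It works with any number of inverters, but its Nadir is only assessed by simulation.

The ground between these tunings is less well understood. Min, Paganini, and Mallada [2] find numerically that two equivalent turbines can represent a heterogeneous group accurately. Lyu, Zhang, and Jiang [3] note that exact shaping forces individual matching, and relax it by an $\mathcal H_2$ tolerance. Approximation theory gives geometric error bounds for reductions of this type [4], [5]. A small error, however, does not exclude overshoot. Simulations in [6] indicate that overestimating the time constant of a single turbine avoids overshoot, at the price of more storage energy. To our knowledge, it has not been asked how few inverters can eliminate the Nadir without paying that price.

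The answer is governed by the square root of $b\tau/a$, the ratio of the turbine time scale to the inertial one. Informally, $k$ lags can leave an error that is exponentially small in $k$ and has the harmful sign only for $t\lesssim\tau/k$. During that time a first-order response is still $e^{-bt/a}$ away from its final value, which hides the error once $k^2\gtrsim b\tau/a$.

We first turn this idea into a design with an explicit inverter count, valid for every fleet of first-order turbines (Theorem 1). We then consider fleets that fill $[\tau_-,\tau_+]$ at resolution $o(\sqrt a)$, and show that as $a\to0$ the minimum count is

$$(1+o(1))\,\frac{j_1\mathsf K'}{2\pi\sqrt{\mathsf K}}\sqrt{\frac{b\tau_-}{a}}$$

(Theorem 2). Here $j_1\approx2.405$ is the first zero of the Bessel function $J_0$, and $\mathsf K,\mathsf K'$ are the complete elliptic integrals of the first kind with modulus $\tau_-/\tau_+$ and the complementary modulus. We finally evaluate the constants. As in [1], the performance statements concern the coherent dynamics, not individual buses.

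## II. Power System Model

*1) Bus Dynamics.* Generator buses $\mathcal G$ and inverter buses $\mathcal I$ have transfer functions

$$\hat h_i^{-1}(s)=m_is+d_i+\frac{r_i^{-1}}{\tau_is+1}\quad(i\in\mathcal G),\qquad \hat h_i^{-1}(s)=m_is+d_i-\frac{\rho_i}{\sigma_is+1}\quad(i\in\mathcal I).$$

Generator parameters are positive. A *tuning* is a choice of $\mathcal I$ and of $m_i,\sigma_i>0$ and $d_i>\rho_i\ge0$ for $i\in\mathcal I$. By [1, Theorem 2], every tuning makes the linearized network internally stable.

*2) Coherent Dynamics.* Let $\hat h_{\rm c}:=(\sum_{i\in\mathcal G\cup\mathcal I}\hat h_i^{-1})^{-1}$, with unit step response $\omega$. We fix specifications $a>\sum_{\mathcal G}m_i$ and $b>\sum_{\mathcal G}(d_i+r_i^{-1})$. Individual matching then achieves $\hat h_{\rm c}=1/(as+b)$. We call a tuning *admissible* if

$$\omega(\infty)=1/b,\qquad |\dot\omega(t)|\le1/a,\qquad \omega(t)\le1/b,\qquad\forall t>0.$$

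*3) Energy.* Beyond their static droop response, the inverters exchange the energy $b^{-1}\sum_{\mathcal I}(m_i+\rho_i\sigma_i)$ after a unit step. With $E_{\rm t}:=\sum_{\mathcal G}r_i^{-1}\tau_i$, the excess over individual matching is $\mathcal E/b$, where

$$\mathcal E:=m+\sum_{i\in\mathcal I}\rho_i\sigma_i-E_{\rm t},\qquad m:=\sum_{i\in\mathcal G\cup\mathcal I}m_i-a .$$

Counting the droop response as well only multiplies this excess by $\sum_{\mathcal G}(d_i+r_i^{-1})/b$.

**Definition 1 (Inverter count).** For $\epsilon\ge0$, $k_\epsilon$ is the least $|\mathcal I|$ over admissible tunings with $\mathcal E\le\epsilon E_{\rm t}$.

*4) Mismatch.* In all lemmas and proofs we scale power so that $b=1$. Write $x_-:=\max\{-x,0\}$. Time integrals without limits run over $(0,\infty)$. Define

$$\mu:=\sum_{i\in\mathcal G}r_i^{-1}\delta_{1/\tau_i},\qquad \nu:=\sum_{i\in\mathcal I}\rho_i\delta_{1/\sigma_i},\qquad f(t):=\int e^{-\lambda t}\,d(\nu-\mu)(\lambda),$$

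and let $\Delta:=-f'$ and $D:=1-\omega$. The mass of $\mu$ is less than $1$. If $\omega(\infty)=1$, direct substitution gives

$$\hat h_{\rm c}^{-1}=1+s(a+m+\hat f),\quad \hat D=(a+m+\hat f)\hat h_{\rm c},\quad \mathcal E=m+\int f,\quad \int D=a+\mathcal E. \tag{1}$$

Every positive measure $\nu$ with $k\ge1$ atoms in $(0,\infty)$ comes from a tuning with $k$ inverters, $m=0$, and $\omega(\infty)=1$. To see this, divide $a-\sum_{\mathcal G}m_i$ evenly among the inverter inertias, and $1-\sum_{\mathcal G}(d_i+r_i^{-1})$ evenly among the differences $d_i-\rho_i$. Our designs therefore only specify $\nu$.

## III. Frequency Shaping with Few Inverters

We begin with a test for admissibility. Its second part adapts the characteristic-root test for nonoscillation of delay equations [7].

**Lemma 1 (Admissibility).** *Let $\omega(\infty)=1$. A tuning is admissible if and only if $m\ge0$ and $D\ge0$. It is admissible, with $\omega$ increasing, if $m=0$ and*

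$$\mathcal C(\Delta):=\int\Delta+\int\Delta_-(t)\,e^{2t/a}\,dt<1 .$$

*Proof.* Since $d_i>\rho_i$, we have $\operatorname{Re}\hat h_{\rm c}^{-1}>0$ in the closed right half-plane. Hence $h_{\rm c}(t)=\frac1\pi\int_{\mathbb R}\operatorname{Re}\hat h_{\rm c}(\boldsymbol jy)\cos(yt)\,dy$ satisfies $|h_{\rm c}(t)|\le h_{\rm c}(0^+)=1/(a+m)$. This gives the first claim.

For the second, $z(t):=e^{2t/a}h_{\rm c}(t)$ solves

$$a\dot z=\Big(1-\int\Delta\Big)z+(e^{2t/a}\Delta)*z,\qquad z(0)=1/a.$$

As long as $z$ has been increasing, $a\dot z\ge(1-\mathcal C(\Delta))z>0$. So $\dot z$ never vanishes, and $h_{\rm c}>0$. ∎

**Theorem 1 (Square-root design).** *For any turbine fleet with $\theta:=b\max_i\tau_i/a>1/4$, there is an admissible tuning with $\omega$ increasing, $\mathcal E\le0$, and*

$$|\mathcal I|\le9\sqrt\theta+4\lceil\log_2(4\theta)\rceil .$$

*If $\theta\le1/4$, one inverter suffices.*

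*Proof.* The functional $\mathcal C$ is subadditive, and $\mathcal E=\int t\Delta$ is additive. We split the turbines into groups. It suffices to achieve $\mathcal C(\Delta)\le R$ and $\int t\Delta\le0$ in each group, where $R$ is the group's sum of $r_i^{-1}$.

Turbines with $\tau_i\le a/4$ need no lag. Each has $\int t\Delta<0$ and $\mathcal C=r_i^{-1}\big((1-2\tau_i/a)^{-1}-1\big)\le r_i^{-1}$. This also settles the case $\theta\le1/4$.

We place the other turbines in the bands $(\bar\tau/2,\bar\tau]$, with $\bar\tau=2^{-l}\max_i\tau_i>a/4$. For one band put $\bar\theta:=\bar\tau/a$ and allot it

$$k:=\lceil2.5\sqrt{\bar\theta}\,\rceil+3\ge5$$

lags. Summing over the bands gives the stated count. If a band has at most $k$ distinct time constants, we match them exactly. Otherwise we take $\bar\tau$ as the time unit, so that its rates lie in $[1,2]$, and proceed as follows.

*Design.* Let $Q:=L^{(3)}_{k-1}$ be the generalized Laguerre polynomial, and set

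$$t_0:=4/(k+1),\qquad P(t):=(t-t_0)Q(t)^2 .$$

Since $Q=\sum_{i<k}L_i^{(2)}=\sum_{i<k}(k-i)L_i^{(1)}$, orthogonality gives

$$\int t^2Q^2e^{-t}=\frac{k(k+1)(k+2)}3,\qquad\int tQ^2e^{-t}=\frac{k(k+1)^2(k+2)}{12}.$$

Hence $\int tPe^{-t}=0$.

Consider the $2k-1$ functions $\lambda^pe^{-z\lambda}$, where $z$ is a zero of $P$ and $p$ is less than its multiplicity. They form a Chebyshev system on $[1,2]$. By the Markov–Krein theorem [8, Ch. II], the integrals of such a system against a positive measure with more than $k$ atoms are reproduced by a positive measure with $k$ atoms, one of them at the left endpoint. Apply this to the band's part of $\lambda\,d\mu$, and call the result $\lambda\,d\nu$. Then $\Delta$ vanishes at all zeros of $P$, with multiplicity.

*Sign of the error.* The function $\Delta$ is the Laplace transform of the nonzero measure $d\varsigma:=\lambda\,d(\nu-\mu)$. This measure has at most $2k-1$ sign changes, with equality only if its first sign is positive.

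If $\Delta(z)=0$, then $\Delta(t)/(t-z)$ is the transform of $\xi\mapsto e^{z\xi}\int_{[1,\xi]}e^{-z\lambda}d\varsigma$. This function is supported in $[1,2]$, has the same first sign as $\varsigma$, and has at least one sign change fewer by Rolle's argument. Repeating the division $2k-1$ times yields

$$\Delta(t)=P(t)\int_1^2e^{-\xi t}S(\xi)\,d\xi,\qquad S\ge0. \tag{2}$$

For $\xi\ge1$ we have $P(t)e^{-\xi t}\le e^{-(\xi-1)t_0}P(t)e^{-t}$, so $\int t\Delta\le0$. As $(t-t_0)\Delta\ge0$, also $\int\Delta\le0$.

*Size of the error.* For $u>0$, (2) and $\nu\ge0$ give

$$uQ(-u)^2e^u\|S\|_1\le-\Delta(-u)\le2Re^{2u}.$$

Moreover, $Q(-u)=Q(0)\sum_i\binom{k-1}i\frac{6u^i}{(i+3)!}$. Divide the inequality by $ue^u$, take square roots, and integrate against $u^3e^{-u}/6$. This gives $\|S\|_1^{1/2}Q(0)2^{k-1}\le\sqrt{25\pi R}$.

Now use the classical bound $Q(t)^2e^{-t}\le Q(0)^2$ for $t\ge0$ [9, §18.14]. Since $\Delta_-$ vanishes beyond $t_0$,

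$$\mathcal C(\Delta)\le100\pi R\,4^{-k}\,\frac{t_0^2}{2}\,e^{2\bar\theta t_0}.$$

For $k\ge5$ we have $t_0^2/2\le2/9$ and $2\bar\theta t_0\le1.28(k-3)^2/(k+1)\le(k-4)\log4$. Thus $\mathcal C(\Delta)\le0.28R$. ∎

**Remark 1 (What is being counted).** If a device may carry several lags, the results count lags rather than devices.

A small fleet can simply be matched, so a converse needs many distinct turbines.

**Assumption 1 (Dense fleets with vanishing inertia).** Fix $b,c_0>0$ and $0<\tau_-<\tau_+$. We consider a sequence of systems with $a\to0$ and all $\tau_i\in[\tau_-,\tau_+]$. For some $\ell_0=o(\sqrt a)$, the turbines in each subinterval of length $\ell\ge\ell_0$ satisfy $\sum r_i^{-1}\ge c_0\ell$.

This holds, for example, if a fixed total droop gain is shared equally among turbines with equally spaced time constants and $|\mathcal G|\sqrt a\to\infty$.

## IV. Optimality Analysis

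We now determine $k_\epsilon$ under Assumption 1, beginning with the tools we need. Put

$$\Lambda:=[\alpha,\beta]:=[1/\tau_+,1/\tau_-],\qquad c:=\pi\mathsf K/\mathsf K',\qquad L_*:=j_1\sqrt{\mathsf K\,b\tau_-/a}.$$

Let $j_1<j_2<\cdots$ be the positive zeros of $J_0$. Hardy spaces refer to the right half-plane.

**Definition 2 (Equilibrium nodes).** Let $\varrho$ be the probability measure on $\Lambda$ with density $\beta\big/\big(\mathsf K'\sqrt{(\xi^2-\alpha^2)(\beta^2-\xi^2)}\big)$. Given $n$, let $\xi_i$ be its $(i-\frac12)/n$-quantile, and set

$$N:=\sum_{i=1}^n\xi_i,\qquad P_i(s):=\prod_{l\le i}\frac{s-\xi_l}{s+\xi_l},\qquad B:=P_n .$$

This $\varrho$ is the Green equilibrium measure of $\Lambda$ [10, §II.5]. That is, with $\Gamma(\lambda,\xi):=\log|\frac{\lambda+\xi}{\lambda-\xi}|$, the potential $\int\Gamma(\lambda,\xi)\,d\varrho(\xi)$ equals $c$ on $\Lambda$ and is at most $c$ for all $\lambda>0$. The mean of $\varrho$ is $c\beta/(2\mathsf K)$. Consequently, for fixed $\vartheta>0$ and $L\to\infty$,

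$$2cn\sim\vartheta L\quad\Longrightarrow\quad NaL\sim\vartheta\,(L/L_*)^2\,j_1^2/4. \tag{3}$$

**Lemma 2 (All-pass kernels).** *Let $\hat\phi=1-\prod_{i=1}^M\frac{s-x_i}{s+x_i}$ with $x_i>0$, and let $\Sigma:=2\sum x_i$. Then $|\phi|\le\Sigma$ and $\|\phi'\|_1\le2\sqrt M\,\Sigma$.*

*Proof.* Let $v_i=\sqrt{2x_i}$, and let $A$ be lower triangular with $A+A^T=-vv^T$. The matrix determinant lemma gives $\phi(t)=v^Te^{At}v$. The first bound holds because $e^{At}$ is a contraction. Both Gramians equal the identity, so Cauchy–Schwarz applied to $\phi'=(e^{A^Tt/2}v)^T(Ae^{At/2}v)$ gives $\|\phi'\|_1\le2\sqrt M\|A\|_F\le2\sqrt M\,\Sigma$. ∎

Part (b) of the next lemma is a known type of estimate (compare [4], [5]), which we prove for completeness.

**Lemma 3 (Approximation on $\Lambda$).**

*(a) We have $\max_\Lambda|B|\le e^{-cn+o(n)}$ and $\sum_{l\ne i}\Gamma(\xi_i,\xi_l)\le cn$. Any product $\Pi$ of at most $k$ factors $\frac{s-x}{s+x}$ with $x>0$ has $\max_\Lambda|\Pi|\ge e^{-ck}$.*

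*(b) Fix $0<\delta<1/4$, put $\gamma:=\alpha\delta/4$, and let $L\to\infty$. A positive measure on $\Lambda$ of mass $O(1)$ can be replaced by one with at most $\lceil(1+4\delta)L/(2c)\rceil$ atoms, changing its Laplace transform by at most $e^{-(1+3\delta)L}e^{-2\gamma t}$ for all $t\ge0$.*

*(c) Under Assumption 1, let $L\to\infty$ with $L\le L_*$. Uniformly over $F\in\mathcal H_\infty$ that are real on $(0,\infty)$,*

$$\max_\Lambda|F|\le e^{o(L)}\int|F|\,d\mu+e^{-3L}\|F\|_\infty .$$

*Proof.* (a) The nodes cut $\Lambda$ into cells of $\varrho$-mass $1/n$, apart from two end cells of mass $1/(2n)$. The function $\Gamma(\lambda,\xi)$ decreases as $\xi$ moves away from $\lambda$.

Compare each node with its adjacent cell farther from $\lambda$. Only the cell containing $\lambda$ is missed, and by Hölder's inequality it contributes $o(1)$ to the potential, uniformly in $\lambda$. This gives the first bound. Comparing each node with its adjacent cell nearer to $\xi_i$ gives the second. The third follows from $\int\log|\Pi|\,d\varrho\ge-ck$.

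(b) Let $n+1$ be the allowed number of atoms, and let $q(s):=\prod_{i=1}^n(s+\xi_i)$. Gaussian quadrature for the measure divided by $q^2$ gives a positive replacement that is exact on $p/q^2$ for $\deg p\le2n$. In particular, it preserves the mass.

Orthogonal decomposition in $\mathcal H_2$ gives

$$\frac{e^{-st}}{s+1}=\frac{p}{q^2}+B^2G_t,$$

with $\deg p<2n$ and $\|G_t\|_2$ bounded uniformly in $t$. Multiplying by $s+1$ and integrating shows that the error is $O(\max_\Lambda B^2)\le e^{-(1+4\delta)L+o(L)}$. The error is also $O(e^{-\alpha t})$. Take the geometric mean of these bounds with weights $1-\delta/2$ and $\delta/2$.

(c) Let $p$ be a real polynomial of degree at most $M:=\lceil CL\rceil$, with $C$ fixed. By Assumption 1 we can cut $\Lambda$ into equal cells of length $\ell$, with $M^{-2}\le\ell=o(1/M)$, each of $\mu$-mass at least $c_1\ell$ for a fixed $c_1>0$.

Each cell contains a point where $|p|\le V:=(c_1\ell)^{-1}\int|p|\,d\mu$. The subset of $\Lambda$ where $|p|>V$ has at most $M+1$ components, and none contains a cell. Its length is therefore $O(M\ell)=o(1)$.

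The Remez inequality [11, §5.1] says that a bound on $|p|$ outside a fraction $x\le1/2$ of an interval extends to the whole interval at the cost of a factor $e^{O(M\sqrt x)}$. Hence $\max_\Lambda|p|\le e^{o(L)}\int|p|\,d\mu$. Finally, $F$ has polynomial approximants on $\Lambda$ with error $O(e^{-c_2M})\|F\|_\infty$, where $c_2>0$ depends only on $\Lambda$. Choose $C>3/c_2$. ∎

The next two lemmas approach the constant $j_1^2/4$ from opposite sides. The use of quadrature at Bessel zeros to locate a last sign change is borrowed from work on Logan's problem for bandlimited functions [12].

**Lemma 4 (Bessel weight).** *For each $0<x_0<j_1^2/4$ there is a bounded $w\ge0$ with $w=0$ on $[0,x_0]$ and $w(\infty)=1$, such that $\psi:=1-w$ has transform $e^{-4/s}G(s)$. Here $G\in\mathcal H_2$, and $G\ge0$ on $(0,\infty)$.*

*Proof.* Evaluating the Dirichlet heat kernel of a disc of radius $R$ at its center gives

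$$\sum_i\frac{4e^{-\lambda j_i^2/R^2}}{R^2J_1(j_i)^2}=\frac{1-p_R(\lambda)}\lambda .$$

Here $p_R(\lambda)$ is the probability that a planar Brownian bridge of duration $\lambda$, based at the center and generated by the Laplacian, leaves the disc.

Take a smooth probability density $\chi$ with compact support in $(2,j_1/\sqrt{x_0})$. All discs with $R\in\operatorname{supp}\chi$ contain a fixed regular polygon of inradius $2$. The reflection principle, applied to each side, gives $0\le p_R(\lambda)\le Ce^{-4/\lambda}$.

The $\chi$-average of the series is the Laplace transform of

$$w(x):=\frac2{\sqrt x}\sum_i\frac{\chi(j_i/\sqrt x)}{j_iJ_1(j_i)^2},$$

which vanishes on $[0,x_0]$. The standard asymptotics $j_i=\pi(i-\frac14)+O(1/i)$ and $j_iJ_1(j_i)^2=\frac2\pi+O(i^{-2})$ turn this into a Riemann sum for $\int\chi$, and give $w(x)=1+O(1/x)$.

Thus $\hat\psi\in\mathcal H_2$ and $0\le\hat\psi(\lambda)\le Ce^{-4/\lambda}/\lambda$. By the mean type formula [13, Ch. 6], a nonzero $H\in\mathcal H_2$ has the inner factor $e^{-\kappa/s}$ with $\kappa=-\limsup_{\lambda\downarrow0}\lambda\log|H(\lambda)|$. For $H=\hat\psi$ we have $\kappa\ge4$. ∎

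**Lemma 5 (Concentrated exponential sums).** *As $n\to\infty$, there are $g=\sum_{i=1}^ng_ie^{-\xi_it}$ with $|g|\le2N$, $\int g^2\asymp N$, $|g_i|\le e^{cn+o(n)}$, and*

$$\int tg^2\Big/\int g^2\sim j_1^2/(8N).$$

*Proof.* Let $\Phi(x):=J_0(j_1\sqrt x)$, $x_i:=(\xi_1+\dots+\xi_i)/N$, and $z_i:=\Phi(x_{i-1})-\Phi(x_i)\ge0$. With $\hat\phi_i:=1-P_i$, define $g:=\sum z_i\phi_i$. Since $\sum z_i=1$, Lemma 2 gives $|g|\le2N$.

Summation by parts gives $\hat g=\sum\Phi(x_{i-1})(P_{i-1}-P_i)$. The differences $P_{i-1}-P_i$ are orthogonal in $\mathcal H_2$, with squared norms $2\xi_i$. Hence $\int g^2\sim2N\int_0^1\Phi^2$.

Pairing $g$ with the function whose transform is $B(s)/(s-\xi_i)$ isolates $g_i$. By Lemma 3(a), $|g_i|\le\sqrt{2\beta}\,\|g\|_2e^{cn}$.

For $l\le i$, Plancherel's and Poisson's formulas give

$$\int t\phi_l\phi_i=\sum_{p\le l}\frac1\pi\int_{\mathbb R}\frac{\xi_p}{y^2+\xi_p^2}\,\overline{(P_i/P_l)(\boldsymbol jy)}\,dy=\sum_{p\le l}(P_i/P_l)(\xi_p).$$

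Each summand is bounded in modulus by $(\frac{\beta-\alpha}{\beta+\alpha})^{i-l}$. For fixed $i-l$, it equals $y_{pl}^{\,i-l}+o(1)$ uniformly, where $y_{pl}:=\frac{\xi_p-\xi_l}{\xi_p+\xi_l}$, because the gaps between nodes tend to zero. Likewise $z_i=-(\Phi'(x_l)+o(1))\xi_l/N$. Since $1+2\sum_{r\ge1}y_{pl}^r=\xi_p/\xi_l$,

$$\int tg^2=\sum_lz_l^2\sum_{p\le l}\frac{\xi_p}{\xi_l}+o(1)\longrightarrow\int_0^1x\Phi'^2=\frac{j_1^2}4\int_0^1\Phi^2 .$$

The last equality uses $(x\Phi')'=-j_1^2\Phi/4$ and $\Phi(1)=0$. ∎

We can now state the main result.

**Theorem 2 (Sharp inverter count).** *Let Assumption 1 hold, and let $\epsilon\to0$ along the sequence, with $\epsilon=0$ allowed and $\log(1/0):=\infty$. Then*

$$k_\epsilon=(1+o(1))\,\frac{\mathsf K'}{2\pi\mathsf K}\,\min\left\{j_1\sqrt{\frac{\mathsf K\,b\tau_-}{a}},\ \log\frac1\epsilon\right\}.$$

*Moreover, the supremum of $-\mathcal E$ over admissible tunings with any number of inverters is $e^{-(1+o(1))L_*}$.*

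*Proof.* **Lower bound.** Put $L:=\min\{L_*,\log(1/\epsilon)\}$. Take any admissible tunings with $\mathcal E\le\epsilon E_{\rm t}=O(e^{-L})$. We claim that they must nearly cancel the turbines:

$$X:=m+\|f\|_1\le e^{-(1-o(1))L}. \tag{4}$$

Suppose instead that $X\ge e^{-\vartheta'L}$ along a subsequence, where $0<\vartheta'<\vartheta<1$. Let $n:=\lceil\vartheta L/(2c)\rceil$. By Lemma 3(a), $\max_\Lambda B^2=o(X)$.

With $\hat\phi:=1-B^2$, decompose $f=f_1+f_2-f_3$, where

$$f_1(t):=\int\phi(u)f(t+u)\,du,\qquad f_2(t):=\int B^2e^{-\lambda t}d\nu,\qquad f_3(t):=\int B^2e^{-\lambda t}d\mu .$$

Both $f_2$ and $f_3$ are nonnegative, nonincreasing, and log-convex or identically zero. Also $\|f_3\|_1=o(X)$. By Lemma 2 and integration by parts,

$$|f_1(t)|\le4N\int_t^\infty|f|,\qquad\|f_1'\|_1=O(n^{3/2})X. \tag{5}$$

*Step 1: the negative part of $f$ is negligible after time $aL$.* Let

$$\hat F:=\frac{a+\hat D}{as+1},\qquad Z:=mF+f*F.$$

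Since $D\ge0$, (1) gives $\|F\|_1=2a+\mathcal E=O(n^{-2})$. Hence $\|Z\|_1=O(n^{-2})X$. Also by (1),

$$\hat D-\frac a{as+1}=(m+\hat f)\frac{\hat h_{\rm c}}{as+1}=(m+\hat f)(1-s\hat F).$$

For $t>0$, it follows that $f=D-e^{-t/a}+Z'\ge-e^{-t/a}+Z'$.

Let a bar denote the average over $[t,t+\ell]$, with $\ell:=n^{-7/4}$. Then

$$\bar f(t)\ge-e^{-t/a}-\frac{|Z(t)|+|Z(t+\ell)|}{\ell},\qquad f-\bar f\ge-|f_1-\bar f_1|-f_3 .$$

Integrating and using (5), we get

$$\int_{aL}^\infty f_-\le ae^{-L}+O(n^{-1/4})X+\|f_3\|_1=o(X). \tag{6}$$

*Step 2: $f$ is negligible after time $O(1/N)$.* Apply Lemma 4 with $\vartheta j_1^2/4<x_0<j_1^2/4$. By (3), eventually $w(Nt)=0$ for $t\le aL$.

On the imaginary axis, $B(Ns)^2-e^{-4/s}$ tends to zero pointwise for $s\ne0$, and is bounded by $\min\{2,8/|s|\}$. So it tends to zero in $L^2$. Define $\hat\psi_n(s):=B(Ns)^2G(s)$. Cauchy–Schwarz and Fourier inversion give $\|\psi_n-\psi\|_\infty\to0$. Since $\nu\ge0$,

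$$\int\psi_n(Nt)f(t)\,dt=\frac1N\int B(\lambda)^2G(\lambda/N)\,d(\nu-\mu)\ge-o(X),$$

where we used $0\le G(x)\le C/\sqrt x$. Together with $1=\psi+w$, $m\ge0$, and (6), this gives

$$\mathcal E\ge\int w(Nt)|f(t)|\,dt-o(X).$$

Now $\mathcal E\le o(X)$, and $w\ge1/2$ on some fixed half-line $[x_*,\infty)$ with $x_*>0$. Hence $\int_{x_*/N}^\infty|f|=o(X)$.

*Step 3: contradiction.* Rescale by $u(x):=f(x/N)/(NX)$, and define $u_1,u_2,u_3$ likewise. Let $I(x):=\int_x^\infty|u|\le1$. We know that $I(x_*)\to0$, $|u_1|\le4I$, and $\|u_3\|_1\to0$. Therefore

$$\int_0^{x_*+1}u_2=O(1),\qquad\int_{x_*}^{x_*+1}u_2\to0 .$$

Fix $y\in(0,x_*)$. Monotonicity gives $u_2(y/2)=O(1)$ and $u_2(x_*+1)\to0$. Log-convexity then gives $u_2(y)\to0$. Thus $I(x)\le o(1)+4\int_x^{x_*}I$ uniformly on $[y,x_*]$, and Gronwall's inequality yields $I(y)\to0$.

On $[0,y]$ we have $u\ge-4-u_3$. Hence $\int u_-\le4y+o(1)$ for every $y$, so $\int u_-\to0$. But then $\mathcal E/X=1-2\int u_-\to1$, which contradicts $\mathcal E\le o(X)$. This proves (4).

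*Step 4: counting.* Suppose the tuning has $k$ inverters. Let $\Pi$ be the product of $\frac{s-x}{s+x}$ over the atoms $x$ of $\nu$. The function with transform $\Pi(s)^2/(s+1)^2$ is bounded by $1/2$. Pairing it with $f$ removes $\nu$, so Lemma 3(a) and (c) give

$$X\ge\frac2{(\beta+1)^2}\int\Pi^2d\mu\ge e^{-o(L)}\big(e^{-2ck}-e^{-3L}\big).$$

By (4), $k\ge(1-o(1))L/(2c)$, as required. Since $|\mathcal E|\le X$, (4) with $\epsilon=0$ also bounds every energy saving by $e^{-(1-o(1))L_*}$.

**Upper bound.** Fix $\delta$ and $\gamma$ as in Lemma 3(b). We give one design for $L=\log(1/\epsilon)$ and one for $L=L_*$, and use whichever has the smaller $L$. Each has $m=0$ and at most $\lceil(1+4\delta)L/(2c)\rceil$ atoms in $\Lambda$, plus one atom at $\gamma$ of mass $\rho:=e^{-(1+2\delta)L}$.

*Design for $L=\log(1/\epsilon)$.* Apply Lemma 3(b) to $\lambda\,d\mu$, and take the result as the part of $\lambda\,d\nu$ in $\Lambda$. With the extra atom, $0\le\Delta\le2\rho\gamma e^{-\gamma t}$. Lemma 1 gives admissibility. Also $\mathcal E=O(\rho)\le\epsilon E_{\rm t}$, because $E_{\rm t}$ is bounded away from zero.

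*Design for $L=L_*$.* Here $1/a\asymp L^2$. Let $n:=\lceil L/(2c)\rceil$, take $g$ from Lemma 5, and set

$$t_1:=\frac{\int tg(t/2)^2dt}{\int g(t/2)^2dt}+n^{-2},\qquad p(t):=e^{-(1+\delta)L}\,n^3\big(1-e^{-(t-t_1)/n^3}\big)g(t/2)^2 .$$

By Lemma 5 and (3), $t_1\sim j_1^2/(4N)\sim aL$. Using $1-e^{-x}\le x$ for the integral, we have

$$p\ge0\text{ on }[t_1,\infty),\qquad|p|\le e^{-(1+\delta)L+o(L)},\qquad\int p\le-n^{-2}e^{-(1+\delta)L}. \tag{7}$$

Since $\beta-\xi_n\asymp n^{-2}$, all decay rates in $p$ lie in $\Lambda$. So $p$ is the Laplace transform of a signed measure $\varsigma$ on $\Lambda$, whose total variation is at most $e^{-\delta L+o(L)}$ by Lemma 5. Lemma 3(c) gives

$$\Big|\int F\,d\varsigma\Big|\le\int|F|\,d\mu+e^{-3L}\|F\|_\infty .$$

By the Hahn–Banach theorem, a functional bounded by a sum of two seminorms splits into two functionals, each bounded by one of them. Taking $F=e^{-st}$ in this splitting, we obtain a single function $v$ with $|v|\le1$ such that

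$$\Big|p(t)-\int e^{-\lambda t}v\,d\mu\Big|\le e^{-3L},\qquad\forall t\ge0.$$

Apply Lemma 3(b) to the positive measure $(1+v)\mu$, and add the extra atom. Both $p$ and the last error are $O(e^{-\alpha t})$. Taking geometric means as in Lemma 3(b), we obtain

$$f=f_0+\rho e^{-\gamma t},\qquad|f_0-p|\le2e^{-(1+3\delta)L}e^{-2\gamma t},\qquad|f_0|\le e^{-L}e^{-2\gamma t}. \tag{8}$$

By (7), $\mathcal E=\int f\le-e^{-(1+\delta)L-o(L)}<0$.

It remains to prove $D\ge0$. Define

$$\hat h_0:=\frac1{as+1+\rho},\qquad\hat h_1:=\frac{\hat h_0}{1+s\hat h_0\hat f_0},\qquad\hat\kappa:=\frac{\rho\,\hat h_1}{s+\gamma}.$$

Then (1) becomes

$$\hat D=\frac{\hat y}{1-\gamma\hat\kappa},\qquad y:=ah_0+(1+\rho)f_0*h_0*h_1+\kappa .$$

By the convolution series for $D$, it suffices to show that $\kappa\ge0$ and $y\ge0$.

In the convolution algebra of measures with weight $e^{\gamma t}$, the inverse transform of $s\hat h_0$ has norm $O(1/a)$, and $f_0$ has norm $O(e^{-L})$. A Neumann series shows that $e^{\gamma t}(h_1-h_0)$ has norm at most $e^{-L+o(L)}$ in both $L^1$ and $L^\infty$. Consequently,

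$$\kappa(t)\ge\tfrac12\rho e^{-\gamma t}\min\{t/a,1\}.$$

With (8), it also follows that $f_0*h_0*h_1=p*h_0*h_0+o(\rho)e^{-\gamma t}$, uniformly in $t$.

Since $t_1\sim aL$, (7) gives $p\ge-e^{-\delta L/2}ah_0$ everywhere. As $h_0*h_0*h_0=\frac12(t/a)^2h_0$, we conclude that

$$y(t)\ge\Big(1-e^{-\delta L/2}\frac{t^2}{a^2}\Big)e^{-(1+\rho)t/a}+\rho e^{-\gamma t}\Big(\tfrac12\min\{t/a,1\}-o(1)\Big).$$

For large $L$, the right side is nonnegative in each of three ranges.

- For $t\le a$, the first term exceeds $0.3$ and the second is $o(1)$.
- For $a\le t\le1$, both terms are nonnegative, because $1/a\asymp L^2$.
- For $t\ge1$, the first term is at least $-Ce^{-t/(2a)}=-o(\rho)e^{-\gamma t}$, so the second dominates.

The tuning is therefore admissible. Letting $\delta\downarrow0$ completes the proof of both statements. ∎

**Remark 2 (Energy optimality of cancellation).** The proof of (4) does not use the density condition. For any fleet in a fixed interval $[\tau_-,\tau_+]$, as $a\to0$, an admissible tuning that uses no more energy than individual matching must reproduce the turbine step response to within $e^{-(1-o(1))L_*}$ in $L^1$, apart from a constant offset. Thus the cancellation proposed in [1] is nearly forced by the specifications.

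## V. Numerical Illustrations

The table evaluates the constants of Theorem 2. The last column is the leading-order number of additional inverters per tenfold reduction of $\epsilon$, which applies while $\log(1/\epsilon)<L_*$.

| $\tau_+/\tau_-$ | $\mathsf K$ | $\mathsf K'$ | $\lim k_0/\sqrt{b\tau_+/a}$ | Inverters per decade |
|---|---|---|---|---|
| 2 | 1.686 | 2.157 | 0.45 | 0.47 |
| 4 | 1.596 | 2.801 | 0.42 | 0.64 |
| 10 | 1.575 | 3.696 | 0.36 | 0.86 |

Over this range, a wider spread of time constants makes each decade of margin more expensive, yet lowers the zero-margin count for a given $\tau_+$. These figures are asymptotic constants, not simulations. At a given inertia, the available guarantee is Theorem 1, whose constants we have not optimized.

## VI. Conclusions and Future Work

For the linear coherent dynamics with first-order turbines, $O(1+\sqrt{b\tau_{\max}/a})$ frequency shaping inverters achieve the steady state, RoCoF, and Nadir elimination of individual matching with no extra energy, whatever the number of turbines. For dense fleets with vanishing inertia, the minimum count has been determined with its sharp constant, both at zero energy margin and at a vanishing one.

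Three questions remain open: (i) the sharp constant when monotonicity is required, rather than only the absence of overshoot; (ii) the effect of a limit on peak inverter power; (iii) the corresponding count for higher-order turbine models.
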